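# Characterizing Near-Optimal Dynamic Matching via Two Obstructions, with Application to Coarsening

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case, online stochastic matching loses a constant fraction of the omniscient optimum. Zilberstein et al. (2026) showed that this loss disappears when the offline nodes form large clusters of nearly identical members. We determine exactly which structure makes it disappear. For every class of bounded weight matrices, the asymptotic regret per arrival equals, up to absolute constants, the largest margin at which the class contains arbitrarily large copies of one of two explicit patterns. One polynomial-time policy attains this bound for all classes at once. Against the linear programming benchmark, we determine the optimal loss of every class up to logarithmic factors and an additive $\sqrt T$ term. It follows that coarsening is universal: if some donor type benefits every patient, and any policy has vanishing regret per arrival on a class, then so does Euclidean clustering followed by $b$-matching.

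## 1 Introduction

In online matching, resources are fixed in advance and each request must be assigned before the next one is seen. Organ allocation is a leading example, with waiting patients as the resources and donors as the requests. The natural benchmark is the *omniscient* matching, which knows every donor in advance.

Even with unit weights and a known arrival distribution, the best worst-case competitive ratio is $1-e^{1-e}\approx0.82$ (Duetting et al., 2026). Real instances can be much easier. Zilberstein et al. (2026) explain this through *coarsening*. If the patients form clusters of size $b$ whose weights agree up to relative error $\delta$ for every donor, then treating each cluster as one node of capacity $b$ gives ratio $1-O(\delta)-\tilde O(b^{-1/2})$. In simulations on US heart transplant data, their policy reaches $0.91$.

Their condition is only sufficient. Indeed, they report that the relative clustering error becomes large on their data while the policy keeps performing well. This raises two questions. *Which structural conditions on the weights allow an online policy to approach the omniscient one? When they hold, is coarsening enough?*

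### 1.1 Our contributions

We model a structural condition as an arbitrary class of weight matrices with entries in $[0,1]$. We ask for guarantees over all waitlists and all donor distributions.

Our main result (Theorems 8 and 9) is that there are only two obstacles to near-optimality. In the first, many patients each have a donor especially suited to them, and one further donor type benefits them all. In the second, many small groups of patients each pose a separate two-step decision problem. The largest margin at which either pattern grows without bound determines the asymptotic regret per donor, up to absolute constants. The proof shows that a market without these patterns splits into a *core*, which can be served by a spread-out fractional plan, and a remainder with a hidden tree structure, which can be served greedily.

We also characterize the stronger benchmark given by the linear program (LP) behind coarsening. Here the optimal loss is governed by one combinatorial parameter, the *exclusive dimension* (Theorem 2). When it is finite, small *average* clustering error suffices for coarsening (Theorem 3). Coarsening therefore approaches the LP on every class on which any policy does (Corollary 4).

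## 2 Related work

**Organ allocation.** Clustering was used for estimation by Berrevoets et al. (2021), and to hedge against random arrivals by Zilberstein et al. (2026), who build on the $b$-matching algorithm of Brubach et al. (2016). The guarantee of Zilberstein et al. is multiplicative and permits unbounded weights. Ours are additive and assume bounded weights, as is natural for life years.

**Online matching.** The closest positive results are the Fair-Bias policy of Gupta et al. (2019) and the SOAR policy of Chen et al. (2026). Both express online performance through offline problems on random subsamples, and Chen et al. derive rates for feature-based models. The policy in Theorem 2 is Fair-Bias run on a sampled waitlist. Spread fractional plans also appear in Ahmadian et al. (2026), and our rounding step adapts the marking idea of Cohen and Wajc (2018). We know of no earlier necessary and sufficient condition for general classes of weights.

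**Dimension theory.** Our viewpoint follows the scale-sensitive theory of learning (Alon et al., 1997). Bounding transport errors by the entropy of dual potentials is a standard method (Hundrieser et al., 2022). The exclusive dimension is a margin version of tropical rank (Develin et al., 2005). In unweighted graphs, induced matchings are known to control unions of neighborhoods (Belmonte and Vatshelle, 2013). These ideas underlie Section 3. They do not settle the omniscient benchmark, which can be attainable when the dimension is infinite.

## 3 Coarsening and the linear programming benchmark

All proofs are in Appendix A. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 3.1 Model and linear programming formulation

A *weight matrix* $w$ is a finite matrix with entries in $[0,1]$. Its rows are patient types and its columns are donor types. A *market* over $w$ consists of a finite waitlist $U$, in which types may repeat, a distribution $D$ on donor types with support $V$, and a horizon $T$. Donors $v_1,\dots,v_T$ arrive independently from $D$. A policy knows the market and must at once match each donor to a free patient or discard it.

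The *regret* of a policy is $\mathbb E[\mathrm{OPT}]-\mathbb E[\mathsf{ALG}]$, where $\mathrm{OPT}$ is the weight of the best matching in hindsight. We have $\mathbb E[\mathrm{OPT}]\le\mathrm{LP}$, where

$$\mathrm{LP}=\max_{x\ge0}\Big\{T\sum_{u,v}D(v)x(u|v)w(u,v)\ :\ \sum_u x(u|v)\le1\ \ \forall v,\quad T\sum_vD(v)x(u|v)\le1\ \ \forall u\Big\}.$$

For a class $\mathcal W$ of matrices, let $R(T)$ be the supremum, over its markets with horizon $T$, of the regret of the best policy. Define $R^{\mathrm{LP}}(T)$ likewise, with $\mathrm{LP}$ in place of $\mathbb E[\mathrm{OPT}]$. Thus $R(T)=o(T)$ holds exactly when, for every $\epsilon>0$, the best competitive ratio tends to $1$ uniformly over markets with $\mathbb E[\mathrm{OPT}]\ge\epsilon T$.

### 3.2 The exclusive dimension

**Definition 1.** Patient–donor pairs $(u_1,z_1),\dots,(u_n,z_n)$ are *$\gamma$-exclusive* if there are real prices $p_1,\dots,p_n$ with
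$$w(u_i,z_i)-p_i\ \ge\ w(u_j,z_i)-p_j+\gamma\qquad\text{for all }i\ne j.$$
The *exclusive dimension* $d(\gamma)\ge1$ is the largest such $n$. For a class, we take the supremum over its matrices.

The definition is symmetric in rows and columns, as one sees by giving $z_i$ the price $w(u_i,z_i)-p_i$. Set
$$\Phi(T)=\sup_{0<\gamma\le1}\gamma\sqrt{T\min\{d(\gamma),T\}}.$$

**Theorem 2.** *There is a polynomial-time policy that, on every market and for every $\gamma\in(0,1]$, satisfies*
$$\mathrm{LP}-\mathbb E[\mathsf{ALG}]\le C\min\Big\{\gamma T+\sqrt{d(\gamma)T},\ \ \Phi(T)\log^{3/2}(2T)\Big\}.$$
*Conversely, every class has $R^{\mathrm{LP}}(T)\ge(\Phi(T)-\sqrt T)/7$.*

Adding the inequalities for $(i,j)$ and $(j,i)$ shows that two rows, or two columns, of a $\gamma$-exclusive family differ by at least $\gamma$ in some entry. Hence $K$ clusters of relative error $\delta$ give $d(\gamma)\le K$ for all $\gamma>2\delta$, and the loss is $O(\delta T+\sqrt{KT})$. Such clusters are not necessary. The threshold matrices $w(u,v)=\mathbf 1[u\le v]$ have $d(\gamma)\le1+1/\gamma$, although any two of their rows differ by $1$ somewhere.

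### 3.3 Coarsening with average error

Partition $U$ into $K$ clusters, and let $\bar w(u,v)$ be the mean of $w(\cdot,v)$ over the cluster of $u$. The *coarsening policy* solves the LP for $\bar w$. It routes a donor $v$ to cluster $Q$ with probability $\sum_{u\in Q}x(u|v)$ and picks a uniformly random free member of $Q$, if there is one. This is the variant that Zilberstein et al. simulate. We measure the clustering by
$$\xi=\max_u\ \mathbb E_{v\sim D}\,|w(u,v)-\bar w(u,v)|,$$
a $D$-weighted form of the mean absolute error that they use as a heuristic.

**Theorem 3.** *For every $\gamma\in(0,1]$, the coarsening policy satisfies*
$$\mathrm{LP}-\mathbb E[\mathsf{ALG}]\le C\Big(\gamma+\big(d(\gamma)(\xi+1/T)\big)^{1/3}\Big)T+\sqrt{KT}.$$
*For every $\xi\in(0,1)$, greedy clustering in $L^2(D)$ finds a partition with error at most $\xi$ and $K\le(C/\xi)^{Cd(c\xi)}$.*

A class has a *universal donor* if, for some $\beta>0$, each of its matrices has a column whose entries are all at least $\beta$.

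**Corollary 4.** *For any class, the following are equivalent.*

1. *$d(\gamma)<\infty$ for all $\gamma>0$.*
2. *Coarsening with suitable Euclidean clusters earns $\mathrm{LP}-o(T)$, uniformly over markets.*
3. *$R^{\mathrm{LP}}(T)=o(T)$.*

*If the class has a universal donor, these are also equivalent to $R(T)=o(T)$.*

## 4 The omniscient benchmark

In general the two benchmarks behave differently. Identity matrices have unbounded dimension, yet the greedy policy has zero regret on them. We now give the exact condition.

### 4.1 Two obstructions

Suppose that a donor $v$ who is not matched earns an *outside option* $\varphi(v)\ge0$. A *petal* consists of one or two patients and three donor types $v,z,z'$, not necessarily distinct. We call $v$ the *lead* donor.

**Definition 5.** Consider a petal on its own, with $v$ arriving first. The possible decisions are to match $v$ to one of its patients or to take $\varphi(v)$. The possible continuations are no further donor, only $z$, and only $z'$. The petal is a *$\Delta$-dilemma* if every decision has a continuation under which the best total consistent with that decision is at least $\Delta$ below the best total in hindsight.

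**Definition 6.** A *$\gamma$-obstruction of size $k$* in $w$ is either of the following.

- **(A) Crowding.** Patients $u_1,\dots,u_k$ and donors $v_0,z_1,\dots,z_k$ such that, for all $i\neq j$,
$$w(u_i,z_i)\ge w(u_j,z_i)+\gamma,\qquad w(u_i,v_0)\ge\gamma,\qquad|w(u_i,v_0)-w(u_j,v_0)|\le\gamma/2.$$
- **(B) Parallel dilemmas.** A *hub* patient $a$, a price $p\in[0,1]$, and $k$ petals that are $400\gamma$-dilemmas for $\varphi(v)=(w(a,v)-p)^+$. Every weight between a patient of one petal and a donor of another is at most $\gamma$.

Taking $p=1$ gives $\varphi\equiv0$, so the hub is optional. The identity matrix with an added all-ones column is an example of (A). The block-diagonal matrix with blocks $(\tfrac12\ \ 1)$ is an example of (B). So is the block-diagonal matrix with blocks $(1\ \ 1)$ once the hub row $(1,0,1,0,\dots)$ is added.

**Remark 7.** The quantification over waitlists is essential for a result of this kind. Take any market with $0/1$ weights and optimal online value $A$, and add $T-\lfloor A\rfloor$ universally compatible patients. The value process of the optimal policy is a martingale with increments at most $1$. Sending its rejected donors to the new patients therefore has regret at most $\sqrt T$. So a single market with small regret can contain any $0/1$ pattern.

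### 4.2 The characterization

**Theorem 8.** *Let $w$ be a weight matrix, $\gamma>0$ and $k\ge2$.*

1. *If $w$ contains a $\gamma$-obstruction of size $k$, then for every $2\le T\le k$ there is a market with horizon $T$ on which every policy has regret at least $\gamma T/60-3\sqrt T$.*
2. *If it does not, and $\gamma\le1/4$, then Algorithm 1 runs in polynomial time and has regret at most $C\gamma T$ on every market with $T\ge(k/\gamma)^{C/\gamma}$.*

> **Algorithm 1: Core-and-niche matching** (details in Appendix A.4)
>
> **Offline phase**
> 1. Set $\rho=\gamma^4/(100k^3)$. Draw $j$ uniformly from $\{1,\dots,\lceil1/\gamma\rceil\}$ and set $\theta=\rho^j$.
> 2. The *reach* of patient $u$ is $D\{v:w(u,v)>\gamma\}$. Call $u$ *core* if its reach exceeds $\theta$, and *niche* if its reach is at most $\rho\theta$. Ignore all other patients.
> 3. Compute donor sets $N(u)$, values $h_u$ and a priority order for the niche patients.
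> 4. Compute a spread LP solution $x$ for the core, treating the offers of line 5 as outside options.
>
> **Online phase**, for each donor $v_t$
>
> 5. *Offer* the first niche patient $u$ with $v_t\in N(u)$ who has not been offered before. Set $s_t=h_u$, or $s_t=0$ if there is none.
> 6. Choose between the offer and the core patients by rounding $x(\cdot\,|v_t,s_t)$.

For a class $\mathcal W$, let $\gamma^*$ be the supremum of all $\gamma$ such that $\mathcal W$ contains $\gamma$-obstructions of every size. Set $\gamma^*=0$ if there is no such $\gamma$.

**Theorem 9.** *Every class satisfies*
$$\frac{\gamma^*}{60}\ \le\ \liminf_{T\to\infty}\frac{R(T)}T\ \le\ \limsup_{T\to\infty}\frac{R(T)}T\ \le\ C\gamma^*.$$
*In particular, $R(T)=o(T)$ if and only if $\gamma^*=0$. The upper bound is attained by one polynomial-time policy that does not depend on the class.*

## 5 Application to transplant benefit models

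Suppose that donors fall into $g$ compatibility groups, such as blood type and region. Suppose also that, within a group, the benefit to each patient is an $L$-Lipschitz function of a donor risk score in $[0,1]$. These functions may vary arbitrarily between patients.

A Cox model with bounded donor covariates and no patient–donor interaction terms has this form. Its survival probability $S_0(t)^{\exp(a_u+b_v)}$ is $(1/e)$-Lipschitz in $b_v$. So is the positive part of life years gained over a fixed window, divided by the length of the window.

Two donors of the same group in a $\gamma$-exclusive family have scores at least $\gamma/L$ apart. Hence $d(\gamma)\le g(1+L/\gamma)$, and Theorem 2 gives regret $\tilde O(\sqrt{g(1+L)T})$. This bound does not depend on the number of patients or covariates, and it assumes no similarity among patients. By Corollary 4, coarsening is also asymptotically optimal for these models.

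## 6 Conclusions

Two patterns account for all asymptotic value of foresight in online stochastic matching with bounded weights. With a universal donor, the condition reduces to finite exclusive dimension, and coarsening succeeds whenever any policy does. We have not optimized constants, and the horizon required in Theorem 8 is large. It remains open whether a horizon polynomial in $k/\gamma$ suffices, and what the characterization becomes when patients arrive and depart.

## Impact statement

This work is theoretical, and we have not tested its conditions on registry data. It assumes a static waitlist, a known donor distribution and a utilitarian objective. Algorithm 1 ignores some patients and is not a clinical proposal.

## A Omitted proofs

Besides symmetrization and Dudley's entropy integral, we use the following facts.

- **(F1)** A function class *$t$-shatters* points $x_1,\dots,x_n$ if there are levels $l_i$ such that, for every $I\subseteq[n]$, some $f$ in the class has $f(x_i)\ge l_i+t$ on $I$ and $f(x_i)\le l_i$ off $I$. Let $\mathrm{fat}(t)$ be the largest such $n$. A class bounded by $1$ has a $t$-cover of size at most $(2/t)^{C\,\mathrm{fat}(ct)}$ in $L^2$ of any probability measure, for $0<t<1$ (Mendelson and Vershynin, 2003).
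- **(F2)** A convex function of the sum of $m$ vectors sampled from a finite list has no larger mean without replacement than with replacement (Hoeffding, 1963; Gross and Nesme, 2010).
- **(F3)** If $X$ is a function of independent variables and $X_i$ does not depend on the $i$th one, then $\operatorname{Var}X\le\sum_i\mathbb E(X-X_i)^2$ (the Efron–Stein inequality).
- **(F4)** Given $\pi\in[0,1]^n$, one can efficiently sample a set with marginals $\pi$ whose size is $\sum_i\pi_i$ rounded up or down, and which misses both of any $i\ne j$ with probability at most $(1-\pi_i)(1-\pi_j)$ (Gandhi et al., 2006).
- **(F5)** If $N\sim\mathrm{Bin}(T,q)$ with $T\ge2$ and $1/T\le q\le1-1/T$, then $\mathbb E|N-\mathbb EN|\ge\sqrt{\operatorname{Var}(N)/2}$ (Berend and Kontorovich, 2013).

### A.1 Sampling and spreading

We work with a slightly more general LP. Its matrix $W$ has entries in $[0,1]$, one row for each patient, and one extra row $\bot$ of unlimited capacity. Columns have law $\mu$, and each $x(\cdot|v)$ is a distribution on the rows. The LP of Section 3.1 is the case $W(\bot,\cdot)=0$. Let $d$ be the exclusive dimension of the patient rows. Adding $\bot$ increases it by at most one.

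Let $\mathrm{OT}(\nu)$ be the maximum of $\mathbb E\,W(u,v)$ over couplings of $u\sim\nu$ and $v\sim\mu$. We identify a list of rows with the uniform distribution on its entries.

**Lemma 10.** *One can efficiently draw a list $S$ of $T$ rows, in which only $\bot$ may repeat, with the following property. For $1\le m\le T$, let $S_m$ be a uniformly random sublist of size $m$ and let $e_m=\mathrm{LP}/T-\mathbb E\,\mathrm{OT}(S_m)$. Then, for all $\gamma\in(0,1]$,*
$$e_m\le C\big(\gamma+\sqrt{d(\gamma)/m}\big),\qquad\sum_{m=1}^Te_m\le C\,\Phi(T)\log^{3/2}(2T).$$

*Proof.* For a vector $q$ indexed by columns, let $f_q(u)=\max_v(W(u,v)-q_v)$. By LP duality, $\mathrm{OT}(\nu)=\min_q(\mathbb E_\mu q+\mathbb E_\nu f_q)$. Shifting $q$ by a constant, we may restrict to $\mathcal F=\{f_q:f_q(\bot)=0\}$, whose members are bounded by $1$. Therefore
$$\mathrm{OT}(\nu)-\mathrm{OT}(\nu')\le\sup_{f\in\mathcal F}(\mathbb E_\nu f-\mathbb E_{\nu'}f).\tag{1}$$

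Suppose $\mathcal F$ $t$-shatters $u_1,\dots,u_n$ with levels $l_i$. Take the function $f_q$ for $I=\{i\}$, and let $z_i$ attain the maximum in $f_q(u_i)$. Then, for $j\ne i$,
$$W(u_i,z_i)-l_i\ge q_{z_i}+t\ge W(u_j,z_i)-l_j+t.$$
So the pairs $(u_i,z_i)$ are $t$-exclusive, and $\mathrm{fat}(t)\le d(t)+1$.

Let $r(m)=\max_{u_1,\dots,u_m}\mathbb E\sup_{f\in\mathcal F}|\sum_i\sigma_if(u_i)|$, where the $\sigma_i$ are independent uniform signs. This function is nondecreasing and subadditive. By (F1) and Dudley's integral, for $\alpha\in(0,1]$,
$$r(m)\le C\alpha m+C\sqrt m\int_\alpha^1\sqrt{\min\{d(t),m\}\log(2/t)}\,dt.$$
Taking $\alpha=\gamma$ and $\alpha=1/m$ gives
$$r(m)\le C\big(\gamma m+\sqrt{d(\gamma)m}\big),\qquad r(m)\le C\,\Phi(m)\log^{3/2}(2m).\tag{2}$$

Let $\ell_u\le1$ be the load of patient $u$ in an optimal LP solution. Let $\nu$ be the row marginal of that solution, so that $\nu(u)=\ell_u/T$ and $\mathrm{LP}\le T\,\mathrm{OT}(\nu)$. Select each patient independently with probability $\ell_u$. Let $B_u$ be the indicators and $N=\sum_uB_u$. Truncate the selection, or pad it with $\bot$, to obtain a list $S$ of size $T$. Both $\mathbb EN$ and $\operatorname{Var}N$ are at most $T$, and $r(N)\le(1+N/T)r(T)$. By (1) and symmetrization,
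$$\mathrm{LP}-T\,\mathbb E\,\mathrm{OT}(S)\le\mathbb E\sup_f\sum_u(\ell_u-B_u)f(u)+\mathbb E(N-T)^+\le4r(T)+\sqrt T.$$
Given $S$, (1), (F2) and symmetrization yield $\mathrm{OT}(S)-\mathbb E\,\mathrm{OT}(S_m)\le2r(m)/m$. Both claims now follow from (2), using $\Phi(T)\ge\sqrt T$ and $\Phi(m)\le\Phi(T)\sqrt{m/T}$. ∎

**Lemma 11.** *For $1\le m\le T$, one can efficiently draw a feasible LP solution $x$ that uses at most $T$ patients and has $x(u|v)\le m/T$ for all $u\ne\bot$. Its expected value is at least $\mathrm{LP}-C(\gamma+\sqrt{d(\gamma)/m})T-m$.*

*Proof.* Take $\lfloor T/m\rfloor$ disjoint uniformly random sublists of $S$, each of size $m$. Follow the optimal coupling for each with probability $m/T$, and choose $\bot$ with the remaining probability. Each patient used has load $T\cdot\frac mT\cdot\frac1m=1$. The expected value is at least $m\lfloor T/m\rfloor\,\mathbb E\,\mathrm{OT}(S_m)\ge T\,\mathbb E\,\mathrm{OT}(S_m)-m$. Now apply Lemma 10. ∎

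### A.2 Proofs for Section 3

**Proof of Theorem 2.** Draw $S$ from Lemma 10. In each round, compute an optimal coupling of $D$ with the remaining list. Draw an entry from this coupling conditional on the donor, match the donor to it, and remove it. Here $\bot$ means discarding. Given the past, the removed entry is uniform. So when $m$ entries remain they form a uniform sublist, and $\mathbb E[\mathsf{ALG}]=\sum_m\mathbb E\,\mathrm{OT}(S_m)$. Lemma 10 gives both upper bounds.

For the lower bound, fix $\gamma$ and let $n=\min\{d(\gamma),T\}$. Margins with $n=1$ contribute at most $\sqrt T$ to $\Phi(T)$, so assume $n\ge2$. Take $n$ exclusive pairs and integers $b_i\in\{\lfloor T/n\rfloor,\lceil T/n\rceil\}$ with sum $T$. Put $b_i$ copies of $u_i$ on the waitlist and set $D(z_i)=b_i/T$.

With $q_i=w(u_i,z_i)-p_i$, we have $\mathrm{LP}\ge\sum_ib_i(p_i+q_i)$, and $w(u_j,z_i)\le p_j+q_i-\gamma$ for $j\ne i$. Let $N_i$ count the arrivals of $z_i$. Some optimal matching is perfect, so
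$$\mathrm{OPT}\le\sum_i\big(b_ip_i+N_iq_i-\gamma(N_i-b_i)^+\big).$$
Since $T/(2n)\le b_i\le2T/3$, we have $\operatorname{Var}N_i\ge T/(6n)$. By (F5), $\mathrm{LP}-\mathbb E[\mathrm{OPT}]\ge\gamma\sqrt{nT/48}$. ∎

**Proof of Theorem 3.** Replacing $w$ by $\bar w$ changes the value of the solution in Lemma 11 by at most $m\xi T$. Put $d=d(\gamma)$ and $\xi'=\xi+1/T$. The LP for $\bar w$ therefore has value at least $\mathrm{LP}-C(\gamma+\sqrt{d/m})T-m\xi'T$. If $d\xi'\ge1$, the claim is trivial. Otherwise take $m=\lceil d^{1/3}\xi'^{-2/3}\rceil\le T$, which gives the first error term.

Implement the policy by ordering each cluster at random in advance. This order is independent of the routing, so a donor that is served earns $\bar w$ in expectation. The number $N_Q$ of donors routed to cluster $Q$ is binomial with mean at most $|Q|$. The expected number routed but not served is thus at most $\sum_Q\sqrt{\mathbb EN_Q}\le\sqrt{KT}$.

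For the last claim, view the rows as functions of the donor. If they $t$-shatter $n$ donors, then the rows for the sets $I=\{i\}$ give $n$ $t$-exclusive pairs in the transposed matrix. Hence $\mathrm{fat}(t)\le d(t)$. By (F1), a maximal $\xi/2$-separated set of rows in $L^2(D)$ has size at most $(C/\xi)^{Cd(c\xi)}$. Assigning each patient to its nearest center gives clusters of diameter at most $\xi$, and hence error at most $\xi$. ∎

**Lemma 12.** *Let $\gamma\le1$. Suppose $n$ pairs are $2\gamma$-exclusive and some donor $v_0$ has $w(u_i,v_0)\ge\gamma$ for all $i$. Then $w$ contains a $\gamma$-obstruction of type (A) and size at least $\gamma^2n/6$.*

*Proof.* Definition 1 forces $|p_i-p_j|\le1$. Group the prices into at most $2/\gamma$ intervals of length $\gamma$. Group the values $w(u_i,v_0)$ into at most $3/\gamma$ intervals of length $\gamma/2$. Indices that share both intervals satisfy (A), because $w(u_i,z_i)-w(u_j,z_i)\ge2\gamma+p_i-p_j\ge\gamma$. ∎

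**Proof of Corollary 4.** For $1\Rightarrow2$, apply Theorem 3, choosing first $\gamma$ small, then $\xi$ small, then $T$ large. The implication $2\Rightarrow3$ is immediate, and $3\Rightarrow1$ follows from Theorem 2. Also, $R\le R^{\mathrm{LP}}$. Finally, suppose that there is a universal donor and condition 1 fails. Then $d(2\gamma)=\infty$ for some $\gamma\le\beta$. Lemma 12 and Theorem 8(1), proved next, give $R(T)=\Omega(T)$. ∎

### A.3 Proof of Theorem 8(1)

Keep $T$ of the $k$ indices of the obstruction. Call the first $\lfloor T/2\rfloor\ge T/3$ rounds *early* and the others *late*.

**Type (A).** The waitlist is $u_1,\dots,u_T$. Set $D(v_0)=1/2$ and $D(z_i)=1/(2T)$. If $v_0$ coincides with some $z_i$, label the arrivals, which can only help the policy. Call an early copy of $v_0$ *bad* if it is discarded, or if it is matched to some $u_i$ and $z_i$ arrives late. Whatever the policy does, each early copy is bad with probability at least $1-e^{-1/4}>1/5$. So at least $T/30$ copies are bad in expectation.

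We improve the policy's final matching as follows. For each bad copy matched to some $u_i$, give $u_i$ to a late copy of $z_i$ instead. That donor gains at least $\gamma$. Then match all bad copies to free patients, which is possible because there are $T$ patients. A displaced copy loses at most $\gamma/2$, and a discarded copy gains at least $\gamma$. The net gain is at least $\gamma/2$ per bad copy, so the regret is at least $\gamma T/60$.

**Type (B).** Let $D$ be uniform on the $3T$ labeled donors of the petals. First consider an auxiliary problem in which each donor is either matched within its own petal or earns $\varphi$. Let $\mathrm{OPT}'$ be its hindsight optimum, computed petal by petal with fixed tie-breaking.

With probability at least $(1-e^{-1/3})/3$, the first donor of a given petal is early and is its lead donor. Given the history up to that decision, each of the three continuations has probability at least $1/(6e)$. The product of these bounds exceeds $1/200$. So every policy has regret at least $(400\gamma/200)T=2\gamma T$ in the auxiliary problem.

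Let $H$ count the donors who take a positive outside option in $\mathrm{OPT}'$. Deleting a donor changes $H$ by at most the number of arrivals in its petal. That number is distributed as $1+\mathrm{Bin}(T-1,1/T)$ and has second moment at most $5$. So $\operatorname{Var}H\le5T$ by (F3).

The real waitlist consists of the petal patients and $B=\lceil\mathbb EH\rceil$ copies of the hub. Sending as many of the $H$ donors as possible to the hub shows that
$$\mathbb E[\mathrm{OPT}]\ge\mathbb E[\mathrm{OPT}'+pH-(H-B)^+]\ge\mathbb E[\mathrm{OPT}']+pB-1-\sqrt{5T}.$$
Any real policy induces an auxiliary policy $\mathsf{ALG}'$ that makes the same matches within petals. Hub matches earn at most $\varphi(v)+p$, and matches across petals earn at most $\gamma$. Hence $\mathsf{ALG}\le\mathsf{ALG}'+pB+\gamma T$. The real regret is at least $\gamma T-1-\sqrt{5T}\ge\gamma T-3\sqrt T$. ∎

### A.4 Proof of Theorem 8(2)

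Assume that $w$ has no $\gamma$-obstruction of size $k$, and put $\Delta=400\gamma$. The sets of ignored patients for different values of $j$ are disjoint. So the omniscient matching uses at most $\gamma T$ ignored patients in expectation. Apart from this bound, the argument holds for each fixed $j$.

**Step 1: The core has bounded dimension.** Take $n$ $2\gamma$-exclusive pairs whose patients are in the core. By averaging, some donor has weight above $\gamma$ with at least $\theta n$ of these patients. Lemma 12 gives $\gamma^2\theta n/6<k$. Thus the exclusive dimension of the core at margin $2\gamma$ is at most
$$d:=\lceil6k/(\theta\gamma^2)\rceil\le7k/(\theta\gamma^2).$$

**Step 2: The niche patients have a tree structure.** Consider the $\Delta$-dilemmas with $\varphi\equiv0$ whose patients are niche. Give each $v\in V$ the budget $D(v)$. While some dilemma has positive budget at all its donors, assign it a mass equal to the smallest of those budgets, and subtract that mass from each of its distinct donors. This stops within $|V|$ rounds. Let $Z$ be the set of donor types with no budget left.

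Suppose the total mass is at least $\gamma$. Sample $k$ dilemmas independently in proportion to mass. A sampled dilemma contains a donor from a given set $A$ with probability at most $D(A)/\gamma$. So some weight across two of them exceeds $\gamma$ with probability at most $2k^2\rho\theta/\gamma<1$. This gives an obstruction of type (B), a contradiction. Hence $D(Z)\le3\gamma$. By construction, every such dilemma contains a donor in $Z$.

For a niche patient $u$, define
$$M_u=\max_{v\in V\setminus Z}w(u,v),\qquad N(u)=\{v\in V\setminus Z:w(u,v)\ge\Delta\}.$$
Call $u$ *useful* if $M_u\ge5\Delta$. Only useful patients are offered.

**Lemma 13.** *Let $a,b$ be useful.*

1. *$w(a,v)>M_a-\Delta$ for all $v\in N(a)$.*
2. *$N(a)$ and $N(b)$ are nested or disjoint.*
3. *If $N(b)\subsetneq N(a)$, then $M_a<M_b+2\Delta$.*

*Proof.* If (1) fails, then $a$, the lead donor $v$ and a donor attaining $M_a$ form a dilemma that avoids $Z$.

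For (2) and (3), let $v\in N(a)\cap N(b)$ be the lead donor and let $z\in N(a)\setminus N(b)$. Discarding $v$ loses at least $\Delta$ if no donor follows. If $v$ is matched to $a$ and $z$ follows, the total is below $M_a+\Delta$, while the optimum exceeds $M_a+M_b-2\Delta\ge M_a+3\Delta$. So matching $v$ to $b$ must lose less than $\Delta$ under every continuation outside $Z$. By the symmetric computation, there is no $z'\in N(b)\setminus N(a)$, which proves (2). The empty continuation gives $w(a,v)<w(b,v)+\Delta$, which with (1) proves (3). ∎

Let $h_u$ be the minimum of $M_b$ over $b=u$ and all useful $b$ with $N(b)\subsetneq N(u)$, rounded down to a multiple of $\gamma$. Then $M_u-3\Delta\le h_u\le M_u$, and $N(b)\subsetneq N(a)$ implies $h_b\ge h_a$. The priority order lists patients by decreasing $h_u$, breaking ties by increasing $|N(u)|$. It has the following property:
$$\text{if $b$ precedes $a$ and $N(a)\cap N(b)\ne\emptyset$, then $N(b)\subseteq N(a)$.}\tag{3}$$
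Partition $V$ into *blocks*: the maximal sets $N(u)$, and singletons for the remaining types. Call $(u,v)$ an *$N$-edge* if $u$ is useful and $v\in N(u)$.

**Lemma 14.** *For every donor sequence, the following hold.*

1. *For each block and each $\tau\ge0$, the offers with $s_t>\tau$ to donors in that block form a maximum-cardinality matching of those donors, along $N$-edges, to patients with $h_u>\tau$.*
2. *Deleting one donor changes at most $1/\gamma$ of the other values $s_t$.*

*Proof.* (1) The patients with $h_u>\tau$ form a prefix of the order, so these offers are the greedy matching on that prefix. Suppose the first donor $v$ is offered $b$. Some maximum matching contains $(b,v)$. Indeed, if one contains $(a,v)$ and $(b,v')$, then (3) lets us swap the partners. If $v$ or $b$ is unmatched, we move a single edge. If $v$ gets no offer from the prefix, it has no edge there. In each case, remove $v$ and its partner, and induct.

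(2) After the deleted round, the original run has offered the same patients as the shortened run, plus at most one extra patient $e$. The runs differ only when the shortened run offers $e$. The original run then offers a later patient, who becomes the new $e$, or nobody, after which the runs agree. So $h_e$ never increases, and each round in which $s_t$ differs lowers it by at least $\gamma$, where we count nobody as value $0$. ∎

**Step 3: The core barely distinguishes donors within a block.** Given prices $p_u\ge0$ on the core, let $y(v)=\max_{u\text{ core}}(w(u,v)-p_u)^+$, with $y=0$ if the core is empty. Let $\bar y(v)$ be the $D$-average of $y$ over the block of $v$.

**Lemma 15.** *For all such prices, $\mathbb E_D|y-\bar y|\le4\Delta+2\gamma$.*

*Proof.* Draw $z\sim D$, and draw $z'$ from $D$ conditioned on the block of $z$. The pair is exchangeable, and $\mathbb E|y-\bar y|\le\mathbb E|y(z)-y(z')|$ by Jensen's inequality. So it suffices to show that the event $E=\{y(z)\ge y(z')+4\Delta\}$ has probability below $\gamma$. Suppose it does not.

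We first find a hub. Call a core patient $a$ *good for $z$* if $w(a,z)-p_a>y(z)-2\gamma$. Draw $2d$ independent pairs $(z_i,z_i')$ conditioned on $E$, and let $a_i$ be a core patient attaining $y(z_i)>0$. Join $i$ and $i'$ if $a_{i'}$ is good for $z_i$ or $a_i$ is good for $z_{i'}$. An independent set in this graph gives $2\gamma$-exclusive pairs $(a_i,z_i)$, so it has size at most $d$. The graph therefore has at least $d$ edges. By symmetry, $a_2$ is good for $z_1$ with probability at least $1/(4d)$. Hence some fixed $a$ satisfies
$$\Pr[E\text{ holds and }a\text{ is good for }z]\ge\gamma/(4d).$$
On this event, $w(a,z)>y(z')+p_a+4\Delta-2\gamma\ge w(a,z')+3\Delta$. By pigeonhole, there are $\beta\in[3\Delta,1]$ and a subevent $E'$ of probability at least $\gamma^2/(4d)$ on which $w(a,z)\in[\beta,\beta+\Delta]$.

Give the hub $a$ the price $\beta-2\Delta$. On $E'$ we then have $\varphi(z)\in[2\Delta,3\Delta]$ and $\varphi(z')=0$. Since $z\ne z'$, their block is some $N(u)$. The petal with patient $u$ and donors $z,z',z'$ is a $\Delta$-dilemma:

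- Taking $\varphi(z)$ loses $w(u,z)-\varphi(z)>M_u-4\Delta\ge\Delta$ if no donor follows.
- Matching $z$ earns at most $M_u$ if $z'$ follows, while $\varphi(z)+w(u,z')>M_u+\Delta$.

Draw $k$ such petals independently, conditioned on $E'$. Under this conditioning, the laws of $z$ and $z'$ are each at most $(4d/\gamma^2)D$. So some weight across two petals exceeds $\gamma$ with probability at most
$$2k^2\cdot\frac{4d}{\gamma^2}\cdot\rho\theta\le\frac{56k^3\rho}{\gamma^4}<1.$$
This gives an obstruction of type (B), a contradiction. ∎

**Step 4: The omniscient optimum is bounded by an LP with offers.** The values $s_t$ depend only on the donor sequence. Let $\mu$ be the law of $(v_t,s_t)$ in a uniformly random round. Consider the LP of Appendix A.1 with the core patients as rows and the pairs $(v,s)\sim\mu$ as columns, where
$$W(u,(v,s))=w(u,v),\qquad W(\bot,(v,s))=s.$$
Call its value $\mathrm{LP}_\mu$. By duality,
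$$\mathrm{LP}_\mu=\min_{p\ge0}\Big(\sum_{u\text{ core}}p_u+\mathbb E\sum_t\max\{s_t,y(v_t)\}\Big).\tag{4}$$
Fix a minimizer $p$, and let $\mathcal E=\sum_t|y(v_t)-\bar y(v_t)|$. By Lemma 15, $\mathbb E\,\mathcal E\le C\gamma T$.

Take the omniscient matching. Delete its edges at ignored patients and at donors in $Z$. Also delete the remaining niche edges that are not $N$-edges, each of which weighs less than $5\Delta$. Let $\mathcal M$ be the set of surviving $N$-edges, and value each of them at $h_u$. These changes cost at most $C\gamma T$ in expectation. A core edge weighs at most $p_u+y(v)$, so what remains is at most
$$\sum_up_u+\sum_t\bar y(v_t)+\sum_{(u,v_t)\in\mathcal M}\big(h_u-\bar y(v_t)\big)+\mathcal E.$$

On each block $\bar y$ is a nonnegative constant. Integrating Lemma 14(1) over all $\tau$ above that constant bounds the sum over $\mathcal M$ by $\sum_t(s_t-\bar y(v_t))^+$. The display is therefore at most $\sum_up_u+\sum_t\max\{s_t,y(v_t)\}+2\mathcal E$. By (4), with the expectation also taken over $j$,
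$$\mathbb E[\mathrm{OPT}]\le\mathbb E[\mathrm{LP}_\mu]+C\gamma T.\tag{5}$$

**Step 5: The policy attains this LP.** Let $m=\lfloor\gamma^4T\rfloor$. Since $\theta\ge\rho^{\lceil1/\gamma\rceil}$, the assumption on $T$ gives $m\ge d/\gamma^2$. By Step 1 and Lemma 11, we obtain a feasible $x$ of expected value at least $\mathrm{LP}_\mu-C\gamma T$, with $x(u|v,s)\le\gamma^4$ for every core patient $u$. Fix this $x$.

We first show that the realized loads $L_u=\sum_tx(u|v_t,s_t)$ are nearly feasible. We have $\mathbb EL_u\le1$. By Lemma 14(2), deleting one donor changes the vector $(L_u)_{u\text{ core}}$ by a sum of at most $2/\gamma$ vectors, each of squared Euclidean norm at most $2\gamma^4$. So (F3) gives
$$\sum_u\operatorname{Var}L_u\le8\gamma^2T.$$
Define online
$$\Lambda_t(u)=\sum_{t'<t}x_{t'}(u),\qquad x_t(u)=\min\big\{(1-2\gamma)x(u|v_t,s_t),\ 1-\gamma-\Lambda_t(u)\big\}.$$
Scaling costs at most $2\gamma T$. The mass removed by truncation at $u$ is
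$$\big((1-2\gamma)(L_u-1)-\gamma\big)^+\le\big(|L_u-\mathbb EL_u|-\gamma\big)^+\le\frac{(L_u-\mathbb EL_u)^2}{4\gamma}.\tag{6}$$
Its sum over $u$ has expectation at most $2\gamma T$.

It remains to round. A core patient is *alive* until it is selected. In round $t$, apply (F4) with probability $\pi_t(u)=x_t(u)/(1-\Lambda_t(u))$ for each alive $u$, and probability $x(\bot|v_t,s_t)$ for $\bot$. Give the donor to any one selected option, where $\bot$ means taking the offer. Discard it if nothing is selected.

Condition on the donor sequence, which fixes all $x_t$. By induction using (F4), patient $u$ is alive in round $t$ with probability $1-\Lambda_t(u)$, and these events are pairwise nonpositively correlated. So $u$ is selected in round $t$ with probability $x_t(u)$. The sum $\Pi_t$ of the probabilities passed to (F4) has mean at most $1$, and
$$\operatorname{Var}\Pi_t\le\sum_u\frac{x_t(u)^2}{1-\Lambda_t(u)}\le\gamma^3.$$
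The expected number of selected options that go unused is $\mathbb E(\Pi_t-1)^+\le\gamma$. By Lemma 13(1), an offer is worth at least $s_t-\Delta$. Hence $\mathbb E[\mathsf{ALG}]\ge\mathbb E[\mathrm{LP}_\mu]-C\gamma T$. Together with (5), this proves the regret bound.

**Running time.** Dilemmas have constant size and can be enumerated, so only $\mu$ needs comment. It has at most $|V|(1+1/\gamma)$ atoms. Polynomially many simulations therefore give an estimate $\hat\mu$ whose error $\eta=\|\hat\mu-\mu\|_1$ has mean at most $\gamma$. Compute $x$ from $\hat\mu$, sending unobserved columns to $\bot$. The value of $x$ and the optimum (4) each move by at most $\eta T$. The bound (6) gains a term $(\mathbb EL_u-1)^+$, and these terms sum to at most $\eta T$. The regret remains at most $C\gamma T$. ∎

### A.5 Proof of Theorem 9

The lower bound follows from Theorem 8(1), applied to margins that approach $\gamma^*$.

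For the upper bound, consider all pairs $(\gamma,k)$ with $\gamma\in\{1/4,1/8,\dots\}$, $k\ge2$ and $(k/\gamma)^{C/\gamma}\le T$. There are polynomially many. Algorithm 1 is a valid policy for each of them, because its construction does not rely on the absence of obstructions. Estimate all their expected rewards by simulation, to within $1$ with probability at least $1-1/T$, and run the one with the highest estimate. This loses $O(1)$ against the best candidate.

For each dyadic $\gamma\in(\gamma^*,1/4]$, there is a $k$ such that no matrix in the class has a $\gamma$-obstruction of size $k$. For large $T$ this pair is a candidate, so the regret is at most $C\gamma T+O(1)$ on every market. If $\gamma^*=0$, let $\gamma\to0$. If $0<\gamma^*<1/4$, take $\gamma\le2\gamma^*$. If $\gamma^*\ge1/4$, the bound is trivial. ∎
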